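# A short proof of termination and optimality for branch & bound over bivariate oblique splits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bollwein and Westphal showed that their branch and bound algorithm, with bisection as its branching strategy, finds a globally optimal bivariate oblique split for any concave impurity measure after finitely many iterations. We give a simpler, self-contained proof, assuming exact arithmetic as they do. Termination follows from one inequality: a box is branched only if its width is at least a positive constant determined by the data. This replaces a limit argument with four cases and also bounds the depth of the search. Collinear subproblems are solved within the original time bound by systems of at most eight inequalities in two unknowns. The width inequality further shows that the algorithm terminates under its second, data-dependent branching strategy, which was proposed without proof.

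**Keywords** Branch and bound · Decision trees · Bivariate oblique splits · Finite termination

## 1 Introduction

Decision trees are valued because their predictions can be traced through a few simple tests. Bivariate oblique trees use tests of the form

$$\alpha X_{j_1}+\beta X_{j_2}\le\gamma ,$$

which can express an interaction of two attributes and can still be drawn in the plane. Bollwein and Westphal [1] find a best such test by recursively dividing a box of slopes and intercepts. Their main result is that, under bisection, this procedure terminates [1, Theorem 3] with a split of minimal impurity. Termination needs a proof because the search space is continuous and no tolerance is used. It relies on stopping at a box once the samples whose side is still uncertain lie on a non-vertical line, and on solving such a box directly [1, Theorem 2].

In this work, we simplify the proofs of both theorems and derive optimality from them. To see the idea, take the points $(-1,0)$, $(0,1)$ and $(1,0)$. Every non-vertical line misses one of them vertically by at least $1/2$. So if the lines of a box differ in height by less than $1/2$ over $[-1,1]$, the three points cannot all be uncertain. Every set of samples that does not lie on a non-vertical line has such a threshold, and there are only finitely many sets. Below the smallest threshold, no box is branched.

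The algorithm is unchanged apart from a simpler routine for the collinear case. The data are arbitrary real numbers, repeated and collinear points are allowed, and no result of [1] is assumed.

## 2 Related work and contribution

Bivariate splits were studied by Lubinsky [2] and Bioch et al. [3]. More recently, Kairgeldin and Carreira-Perpiñán [4] and Laack [5] proposed other algorithms for learning them. For the branch and bound algorithm, the only proof known to us is the one in [1].

That proof of termination argues by contradiction. It extracts an infinite chain of boxes, lets the set of uncertain samples stabilize, passes to the limit point, and excludes one sample near this point in four sign cases. For collinear samples, [1] enumerates prefixes and suffixes. The two trivial partitions receive their own case analyses. The others lead to two linear programs, each with six variables, a sufficiently small parameter and eight candidate bases.

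Our tools have precedents in computational geometry. Breuel [6] subdivides the space of line parameters to detect lines in images. The quadtrees of Samet and Webber [7] allow a leaf to contain several edges if these share a vertex. Bounding the depth of a subdivision by a separation bound is a standard technique, treated in general by Burr et al. [8]. We also use Fourier–Motzkin elimination [9, Section 12.2]. The facts on impurity measures go back to Coppersmith et al. [10] and Breiman [11].

From [1] we keep the lower bound, the concavity argument for uncertain samples of one class, the enumeration of prefixes and suffixes, and the observation that residuals vary little on small boxes. Our contribution is the following.

- We use the error of the best line fit as a separation bound. It is fixed before the search begins, so the infinite chain, its stabilization, the limit and the sign cases all disappear (Section 4.3).
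- We treat all partitions of collinear samples by one type of system, without a perturbation parameter or an enumeration of bases (Section 4.2).
- We show that the same separation bound proves termination for the second branching strategy of [1] (Section 5).

## 3 Preliminaries

### 3.1 Bivariate oblique splits

We are given $n\ge1$ samples $x^1,\dots,x^n\in\mathbb R^m$, $m\ge2$, with labels in $\{1,\dots,k\}$. A *split* is an inequality $\alpha X_{j_1}+\beta X_{j_2}\le\gamma$ with $j_1\ne j_2$ and $(\alpha,\beta)\neq(0,0)$. It partitions the samples into those that satisfy it and those that violate it. All arithmetic is exact.

The normalization in [1] is an invertible affine change of each attribute. It preserves the possible partitions, so we regard the normalized data as the input.

### 3.2 Concave impurity measures

Let $\varphi\ge0$ be a concave function on the probability simplex in $\mathbb R^k$. For $z\in\mathbb R^k_{\ge0}$ put $I(z):=\|z\|_1\,\varphi(z/\|z\|_1)$, with $I(0):=0$. If the two parts of a split $\theta$ have the vectors of class counts $z$ and $z'$, its *impurity* is $\hat I(\theta):=I(z)+I(z')$.

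Concavity of $\varphi$, applied with weights proportional to $\|z\|_1$ and $\|z'\|_1$, gives

$$I(z+z')\ge I(z)+I(z').$$

Since $I$ is nonnegative, it is therefore nondecreasing in each coordinate. Since it is positively homogeneous, it is also concave.

## 4 Analysis of the branch and bound algorithm

### 4.1 General outline and definitions

Fix an ordered pair of attributes $j_1\ne j_2$ and write $(u_i,v_i):=(x^i_{j_1},x^i_{j_2})$. A point $(a,b)\in\mathbb R^2$ stands for the *rule* $aX_{j_1}+b\le X_{j_2}$. Sample $i$ satisfies this rule exactly when its *residual*

$$r_i(a,b):=au_i+b-v_i$$

is at most zero.

A *box* is a set $C=[\underline a,\overline a]\times[\underline b,\overline b]$, where sides of length zero are allowed. Let $n_U$ be the vector of class counts of the samples that satisfy every rule in $C$, and $n_L$ that of the samples that satisfy none. The remaining samples are *uncertain* and form the set $S(C)$, written $\mathcal X_I(C)$ in [1]. By continuity, the residual of an uncertain sample has a zero in $C$.

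The algorithm stores the best split seen so far, called the incumbent, and its impurity $ub$. It starts with a best univariate split. For each ordered pair of attributes it grows a search tree with the root

$$C_0:=[-1,1]\times[\underline B,\overline B],\qquad \underline B:=\min_i\,(v_i-|u_i|),\qquad \overline B:=\max_i\,(v_i+|u_i|)+\epsilon,$$

where $\epsilon>0$ is arbitrary. Each iteration takes any unprocessed node $C$ and performs one of three steps.

- **Prune.** If $lb(C):=I(n_U)+I(n_L)\ge ub$, discard $C$.
- **Explore.** Otherwise, if $C$ meets a criterion of Section 4.2, find a best rule in $C$, update the incumbent and discard $C$.
- **Branch.** Otherwise, evaluate some rule in $C$ and update the incumbent. Cut $C$ horizontally and vertically through a *branching point* into four closed boxes, its children.

Under Branching Strategy 1, or *bisection*, the branching point is the center of $C$.

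### 4.2 Node exploration criteria

Call a set $S$ of samples *aligned* if it lies on a non-vertical line, that is, if there are $a^*,b^*\in\mathbb R$ with $v_i=a^*u_i+b^*$ for all $i\in S$. The four criteria of [1] are:

1. $S(C)$ is empty.
2. The points $(u_i,v_i)$, $i\in S(C)$, coincide.
3. The uncertain samples have a common label, some rule in $C$ is satisfied by all of them, and some rule in $C$ is satisfied by none of them.
4. $S(C)$ is aligned.

Put $q:=|S(C)|$. Under Criterion 1, all rules in $C$ give the same partition. Under Criterion 2 there are two partitions, attained at corners of $C$ where the common residual is smallest and largest. Under Criterion 3, let $e$ be the unit vector of the common label. A rule in $C$ satisfied by $s$ uncertain samples has impurity $I(n_U+se)+I(n_L+(q-s)e)$. This is concave in $s$, so one of the two rules in the criterion is best.

Criterion 4 is handled by the following theorem. As in [1], an evaluation of $I$ counts as one step, and $S(C)$, $n_U$ and $n_L$ are available at the node.

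**Theorem 1** ([1, Theorem 2]) *If $S(C)$ is aligned, a rule of minimal impurity in $C$ can be found in time $O(q)$ when $S(C)$ is sorted by $u_i$, and in time $O(q\log q)$ otherwise.*

*Proof* Sort if necessary, and number the uncertain samples so that $u_1\le\dots\le u_q$. For every rule, the sequence

$$r_i(a,b)=(a-a^*)u_i+(b-b^*),\qquad i=1,\dots,q,$$

is monotone. Hence the set $P$ of indices satisfying the rule is a prefix or a suffix, which leaves at most $2(q+1)$ candidates.

Fix a candidate $P$ with complement $N$. Let $\partial P$ and $\partial N$ consist of the first and last index of the respective set, with $\partial\emptyset=\emptyset$. By monotonicity, $(a,b)$ lies in $C$ and produces $P$ if and only if

$$\underline a\le a\le\overline a,\qquad \underline b\le b\le\overline b,\qquad b\le v_i-au_i\ \ (i\in\partial P),\qquad b>v_i-au_i\ \ (i\in\partial N).$$

These are at most eight inequalities, and we solve them in constant time. Require each lower bound on $b$ to be at most each upper bound, strictly so for the bounds from $\partial N$. Together with $\underline a\le a\le\overline a$, these linear conditions describe the interval of feasible $a$. If it is nonempty, take any $a$ in it and let $b$ be the smallest upper bound.

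Finally, run through the prefixes and then the suffixes by increasing size. Each step moves one sample, so the class counts and the impurity are updated in constant time. Return the rule of a best feasible candidate. □

### 4.3 Termination of the algorithm

With $M:=\max_i|u_i|$, define the *width* of a box by

$$w(C):=M(\overline a-\underline a)+(\overline b-\underline b).$$

No residual varies by more than $w(C)$ on $C$. This yields the separation bound.

**Lemma 1** *There is a $\delta>0$, depending only on the points $(u_i,v_i)$, with the following property. If a set $S$ of samples is not aligned and every $r_i$, $i\in S$, has a zero in the box $C$, then $w(C)\ge\delta$.*

*Proof* For a set $S$ that is not aligned, consider the error of the best line fit,

$$d(S):=\inf_{(a,b)\in\mathbb R^2}\ \max_{i\in S}|au_i+b-v_i|.$$

This is the distance, in the maximum norm, from $(v_i)_{i\in S}$ to the span of $(u_i)_{i\in S}$ and $(1,\dots,1)$. The span is closed and does not contain that vector, so $d(S)>0$. Let $\delta$ be the smallest of these finitely many numbers, or $1$ if there are none. For $S$ and $C$ as in the statement and any $p\in C$,

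$$\delta\le d(S)\le\max_{i\in S}|r_i(p)|\le w(C).\qquad\square$$

**Theorem 2** ([1, Theorem 3], with a depth bound) *Under bisection, the algorithm terminates after finitely many iterations. For each pair of attributes, every branched node has depth at most $\log_2(w(C_0)/\delta)$.*

*Proof* If a node $C$ of depth $t$ is branched, it fails Criterion 4, so $S(C)$ is not aligned. Lemma 1 gives $\delta\le w(C)=2^{-t}w(C_0)$. Each of the $m(m-1)$ search trees thus has bounded depth and at most four children per node, and is therefore finite. □

### 4.4 Lower bounds and optimality

Every rule $p\in C$ adds the uncertain samples to the two parts counted by $n_U$ and $n_L$. Since $I$ is nondecreasing,

$$lb(C)\le\hat I(p)\qquad\text{for all }p\in C.\tag{1}$$

The usual branch and bound argument now completes the proof of the main result.

**Theorem 3** *Whenever the algorithm terminates, and in particular under bisection, it returns a split of minimal impurity among all bivariate oblique splits.*

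*Proof* There are finitely many partitions, so an optimal split $\alpha X_{j_1}+\beta X_{j_2}\le\gamma$ exists. Order its attributes so that $|\alpha|\le|\beta|$. Increase $\gamma$ slightly, keeping the partition, so that no sample lies on the boundary line. The rule $(a,b):=(-\alpha/\beta,\gamma/\beta)$ has the same boundary line and hence the same two parts, possibly exchanged.

As $|a|\le1$, we have $\underline B\le v_i-au_i<\overline B$ for all $i$. Moving $b$ to the nearest point of $[\underline B,\overline B]$ therefore keeps the partition. So the root for $(j_1,j_2)$ contains an optimal rule $p$.

The search tree is finite and children cover their parent, so $p$ lies in a leaf $C$. If $C$ was pruned, then $ub\le lb(C)\le\hat I(p)$ at that time, by (1). If $C$ was explored, then $ub\le\hat I(p)$ afterwards. Since $ub$ never increases, the final incumbent is optimal. □

Theorem 2 uses no property of the lower bound, and Theorem 3 uses only (1). Both therefore hold with any other valid lower bound. The optional sharper bounds for entropy and Gini impurity in [1, Section 4.7] are not needed, and we do not reprove them.

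## 5 Extension to the second branching strategy

Branching Strategy 2 of [1] adapts the branching point to the data. For each $i\in S(C)$ it takes the midpoint $(a^i,b^i)$ of the segment $\{p\in C:r_i(p)=0\}$, and it branches at the mean $(a,b)$ of these midpoints. The mean may lie on the boundary of $C$. Some children then have a side of length zero, which our definitions allow.

Bollwein and Westphal found this strategy faster in practice, but guarantee termination only when it is combined with bisection. Lemma 1 shows that this safeguard is unnecessary.

**Theorem 4** *Under Branching Strategy 2, the algorithm terminates and returns an optimal split. For each pair of attributes, every node has depth at most $n\,w(C_0)/\delta$.*

*Proof* Let $C$ be a branched node, and let $D=[a^-,a^+]\times[b^-,b^+]\subseteq C$ be the smallest box containing the points $(a^i,b^i)$. Every $r_i$, $i\in S(C)$, has a zero in $D$, and $S(C)$ is not aligned. Hence $w(D)\ge\delta$ by Lemma 1.

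The mean of at most $n$ nonnegative numbers is at least $1/n$ times the largest of them. Applied to the numbers $a^i-a^-$ and $a^+-a^i$, this gives

$$a-\underline a\ \ge\ a-a^-\ \ge\ \frac{a^+-a^-}{n},\qquad \overline a-a\ \ge\ a^+-a\ \ge\ \frac{a^+-a^-}{n}.$$

The same holds for $b$. Every child $C'$ of $C$ thus satisfies

$$w(C')\le w(C)-\frac{w(D)}{n}\le w(C)-\frac{\delta}{n}.$$

Widths are nonnegative, so the depth bound follows and the search trees are finite. Optimality follows from Theorem 3. □

## 6 Conclusion and future work

The algorithm of Bollwein and Westphal terminates because it never branches a box of width less than $\delta$. Bisection halves the width at each level, and the second strategy reduces it by at least $\delta/n$. Optimality then needs only the monotonicity and concavity of $I$ and the solution of small systems of linear inequalities.

Our depth bounds depend on the coordinates of the data through $\delta$, and we do not claim a polynomial running time. The bound for the second strategy is much weaker than the one for bisection, although that strategy performed better in [1]. It would be interesting to know whether it also admits a bound that is logarithmic in $w(C_0)/\delta$.
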